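# Score-preserving Label Propagation on the Tensor Product of Graphs: A Square-root Law for Walk Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation on the tensor product of $n$ graphs scores exponentially many tuples, and applications rank a queried subset of them. Almost all scores are tiny, so an error bound in norm says little about this ranking. We ask how far the computation can be compressed if *every* score must be preserved within a factor $1\pm\varepsilon$. For undirected graphs with $I$ vertices each and propagation parameter $\alpha$, the answer as $n\to\infty$ is
$$(1+o(1))\Big(2I+c(\varepsilon)\sqrt{D}\,\log\frac{D}{(1-\alpha)^2}\Big),\qquad D=n(I-1),$$
where $c(\varepsilon)$ is given by complete elliptic integrals. This many walk lengths suffice, with positive weights chosen without seeing the graphs. In the worst case no CP-form of asymptotically smaller rank suffices, even for a single labeled hyperlink. We also give non-asymptotic bounds and a polynomial-time algorithm. In comparison, the fixed-point iteration can need $\Omega(D)$ steps, and any selection of eigen-pairs needs exponentially many terms already on a product of triangles.

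**Index Terms:** tensor product graph, label propagation, entrywise relative error, CP rank, positive quadrature

## 1 Introduction

Label propagation [2] spreads known labels along the edges of a graph. On the tensor product of $n$ graphs it scores $n$-tuples of vertices, which can be used for hyperlink prediction and multiple graph alignment. Li et al. [1] made this model scalable with LowrankTLP. Their algorithm keeps the $k$ eigen-pairs of the product graph that best approximate the propagation matrix in spectral and Frobenius norm, and then evaluates the queried scores from a CP-form.

There is a gap between this guarantee and the use made of the scores. One labeled hyperlink produces a tensor with up to $I^n$ entries and Frobenius norm at most 1. At most $\varepsilon^{-2}$ entries exceed $\varepsilon$, and an error of norm $\varepsilon$ can erase any one of the others. We therefore require each score to be accurate relative to its own size. In norm, a number of terms independent of $n$ is known to suffice [5], [6]. We show that under the relative requirement the number of terms must grow, and we determine its growth. The contributions are as follows.

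- We show that after a short initial phase, the contribution of walks to any score is a positive mixture of gamma-shaped functions of their length. This reduces the problem to one-dimensional quadrature (Lemma 1 and Proposition 1).
- We construct a short list of walk lengths that preserves all scores, for all undirected graphs and all nonnegative inputs at once (Theorem 1).
- We prove matching lower bounds against arbitrary CP-forms and tensor trains (Theorem 2), and we find the exact leading term (Theorem 3).
- We show that eigen-pair selection and plain iteration cannot reach this size, and that undirectedness is essential (Section 6).

## 2 Problem formulation

**Notations.** Let $W^{(1)},\dots,W^{(n)}$ be weighted undirected graphs with positive degrees and at most $I\ge3$ vertices each. Loops are allowed. Let $S^{(i)}$ be the symmetric degree normalization of $W^{(i)}$. It is entrywise nonnegative and has eigenvalues in $[-1,1]$. For $\alpha,\varepsilon\in(0,1)$ we write
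$$d=I-1,\qquad D=nd,\qquad \delta=1-\alpha,\qquad L=\log(1/\varepsilon).$$
Logarithms are natural, and $0^0=1$. Auxiliary facts are collected in Appendix A.

**Tensor product graph (TPG).** Put $S=\otimes_{i=1}^nS^{(i)}$. Label propagation maps an initial tensor $\mathcal Y^0$ to the score tensor $\mathcal Y^*$ given by
$$vec(\mathcal Y^*)=\delta A\,vec(\mathcal Y^0),\qquad A=(\mathrm{Id}-\alpha S)^{-1}=\sum_{t\ge0}\alpha^t\otimes_{i=1}^n(S^{(i)})^t .$$
The $t$-th term accounts for walks of length $t$. An array $\hat X$ is **$\varepsilon$-accurate** for a nonnegative array $X$ if $|\hat X-X|\le\varepsilon X$ in every entry.

***Task 1: selection of walk lengths***

- *Input:* only $n,I,\alpha,\varepsilon$.
- *Output:* weights $w_t\ge0$ such that $\hat A=\sum_tw_t\alpha^tS^t$ is $\varepsilon$-accurate for $A$, for every choice of graphs.
- *Cost:* $\mathrm{Len}$ is the least possible number of nonzero weights.

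***Task 2: compression of one score tensor***

- *Input:* the graphs and a single labeled hyperlink.
- *Output:* any real tensor that is $\varepsilon$-accurate for $\mathcal Y^*$.
- *Cost:* $\mathrm{Rank}$ is the least CP rank of such a tensor, maximized over the inputs.

A solution of Task 1 preserves all scores for every $\mathcal Y^0\ge0$. In particular it correctly orders any two scores whose ratio exceeds $(1+\varepsilon)/(1-\varepsilon)$. It also gives $\|\hat A-A\|\le\varepsilon\|A\|$ in both norms used in [1]. For a single label, each walk length contributes a rank-one tensor, so
$$\mathrm{Rank}\le\mathrm{Len}.\tag{1}$$

## 3 Walks on the tensor product graph

An eigen-decomposition writes an entry of $S^t$ as a sum with mixed signs, which makes relative errors hard to control. The following representation has no cancellation.

**Lemma 1.** *For all tuples $u,v$ there are finite nonnegative measures $\nu_0,\dots,\nu_D$ on $[2\delta,\infty)$ such that*
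$$\big((\alpha S)^{2I+2x}\big)_{uv}=\sum_{J=0}^D\int x^Je^{-\lambda x}\,d\nu_J(\lambda),\qquad x=0,1,2,\dots$$

*Proof.* The matrix $B=(S^{(i)})^2$ is positive semidefinite and entrywise nonnegative. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues, which lie in $[0,1]$. Newton interpolation and the Hermite–Genocchi formula for divided differences give
$$B^{I+x}=\sum_{j}\binom{I+x}{j}\,\mathbb E\big[\zeta_j^{\,I-j+x}\big]\prod_{l=1}^{j}(B-\mu_l\mathrm{Id}).$$
Here $j$ runs from 0 to the size of $B$ minus one, so $j\le d$, and $\zeta_j$ is a uniformly random convex combination of $\mu_1,\dots,\mu_{j+1}$.

The matrix products are entrywise nonnegative by the Micchelli–Willoughby theorem (Lemma 4). The binomial coefficient is a polynomial in $x$ of degree $j$ with nonnegative coefficients. The event $\zeta_j=0$ contributes nothing, since $I-j\ge1$. Thus each entry of $B^{I+x}$ is a nonnegative mixture of functions $x^{j}\zeta^x$ with $j\le d$ and $0<\zeta\le1$.

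Now multiply over the $n$ graphs and by $\alpha^{2I+2x}$, and use $\log(1/\alpha)\ge\delta$. (End of Proof)

## 4 Score-preserving label propagation

We first reduce Task 1 to a scalar problem and solve that problem. We then give the algorithm and its cost. Finally we construct hard instances of Task 2 and prove optimality.

### 4.1 Optimization formulation

Call nonnegative weights $(\omega_x)_{x\ge0}$ a **rule** if
$$\Big|\sum_{x\ge0}\omega_xg(x)-\sum_{x\ge0}g(x)\Big|\le\varepsilon\sum_{x\ge0}g(x)\tag{2}$$
for every $g(x)=x^Je^{-\lambda x}$ with $J\in\{0,\dots,D\}$ and $\lambda\ge2\delta$. We seek a rule with few nonzero weights, which we call its nodes.

**Proposition 1.** *A rule with $N$ nodes gives $\mathrm{Len}\le2I+2N$, through*
$$w_t=1\quad(t<2I),\qquad w_{2I+2x}=w_{2I+2x+1}=\omega_x.\tag{3}$$

*Proof.* Write
$$A=\sum_{t<2I}(\alpha S)^t+(\mathrm{Id}+\alpha S)\sum_{x\ge0}(\alpha S)^{2I+2x}.$$
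By Lemma 1 and (2), inserting the weights $\omega_x$ in the last sum changes each of its entries by a relative amount at most $\varepsilon$. This bound survives multiplication by a nonnegative matrix and addition of one. (End of Proof)

### 4.2 Selection of the walk lengths

**Theorem 1.** *There is an absolute constant $C$ such that for all $n,I,\alpha$ and all $\varepsilon\le1/2$,*
$$\mathrm{Len}\le C\Phi,\qquad \Phi:=I+\sqrt{L(D+L)}\,\log\frac{2(D+L)}{L\delta}.$$
*The longest selected walk has length $T=O((D+L)/\delta)$. The same weights work for every smaller value of $\alpha$.*

*Proof.* Set
$$q=\big\lceil4\sqrt{1+D/L}\,\big\rceil,\qquad s=\lceil2L+6\rceil,\qquad X=1+(D+L+2)/\delta .$$
Put $\omega_x=1$ for $x<q$. For each $\ell=1,2,4,\dots$ with $q\ell<X$, split $[q\ell,2q\ell)$ into $q$ blocks of $\ell$ consecutive integers. By Carathéodory's theorem for cones, each block carries nonnegative weights on at most $s+1$ of its points that sum every polynomial of degree at most $s$ exactly over the block. Use these weights, and set all remaining weights to zero. We check (2) for a fixed $g$, writing $\Sigma=\sum_xg(x)$.

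*Omitted points.* Every point beyond the last block satisfies $x\ge X$, and there
$$g(x)\le2^De^{-\delta(X-1)}g(\lceil x/2\rceil)\le e^{-2}\varepsilon\,g(\lceil x/2\rceil).$$
The map $x\mapsto\lceil x/2\rceil$ is at most two-to-one, so these points contribute at most $\varepsilon\Sigma/2$.

*One block.* Consider a block of size $\ell$ with center $b$, and let $H=[b-2\ell,b+2\ell]$. Since $q\ge4$, we have $H\subset[q\ell/2,5q\ell/2]$. Let $M$ be the maximum of $|g|$ on the complex circle $|z-b|=\ell$. By Cauchy's estimates, the Taylor polynomial of degree $s$ at $b$ differs from $g$ by at most $2^{-s}M$ on the block. The error on the block is therefore at most $2\ell\,2^{-s}M$.

On the circle, $|g(z)|\le(1+4/q^2)^{J/2}g(\operatorname{Re}z)$. Hence $M\le e^{2D/q^2}g(y)$ for some real $y$ with $|y-b|\le\ell$.

On $H$ we have $(\log g)''\ge-4D/(q\ell)^2$. Move from $y$ in a direction in which the derivative of $\log g$ at $y$ is nonnegative. Then $g\ge e^{-2D/q^2}g(y)$ on a closed interval of length $\ell$ inside $H$. This interval contains at least $\ell$ integers, so
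$$\ell M\le e^{4D/q^2}\sum_{x\in H\cap\mathbb Z}g(x)\le e^{L/4}\sum_{x\in H\cap\mathbb Z}g(x).$$

*All blocks.* An integer belongs to intervals $H$ of at most three sizes, and to at most five of each size. The total error on the blocks is at most $30\cdot2^{-s}e^{L/4}\Sigma\le\varepsilon\Sigma/2$. This proves (2).

*Number of nodes.* The initial points and the levels with $\ell\le s+1$ contain at most $3q(s+1)$ nodes. There are at most $1+\log_2^+\big(X/(q(s+1))\big)$ further levels, each with at most $q(s+1)$ nodes. Since $q(s+1)\asymp\sqrt{L(D+L)}$, Proposition 1 gives the bound. Decreasing $\alpha$ only shrinks the family of functions in (2). (End of Proof)

### 4.3 Algorithm and complexity

**Algorithm 1: Score-preserving propagation**

*Input:* $\{S^{(i)}\}$, $\alpha$, $\varepsilon$, and a nonnegative CP-form $\mathcal Y^0=[\![F^{(n)},\dots,F^{(1)}]\!]$ of rank $r$.

1. Compute the weights of Theorem 1. The weights for a block of size $2\ell$ are obtained by Carathéodory elimination from two shifted copies of those for size $\ell$.
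2. For each $i$, compute $(S^{(i)})^{2^j}$ for all $2^j\le T$ by repeated squaring.
3. For each $i$ and each $t$ with $w_t>0$, compute $F_t^{(i)}=(S^{(i)})^tF^{(i)}$.
4. Return $\delta\sum_tw_t\alpha^t[\![F_t^{(n)},\dots,F_t^{(1)}]\!]$.

A nonnegative sparse tensor with $r$ nonzeros is a special case of this input. Labels of both signs are handled by propagating the two classes separately.

Let $k\le C\Phi$ be the number of walk lengths. Step 1 takes $O(L^4\log T)$ arithmetic operations. Steps 2 and 3 take $O(n(I^3+krI^2)\log T)$ operations and involve no subtraction. The output occupies $O(nIkr)$ space, and each queried score costs $O(nkr)$ operations.

### 4.4 Hard instances

We use symmetric matrices $V_\eta$ of connected graphs with a distinguished vertex 0. Their entries are monomials in a small parameter $\eta>0$ with nonnegative coefficients. Their Perron roots are at least 1 and tend to 1 as $\eta\to0$. If $V_\eta$ has Perron root $\rho$ and positive Perron vector $\phi$, then $V_\eta/\rho$ is the normalization of the graph $\operatorname{diag}(\phi)V_\eta\operatorname{diag}(\phi)$. It is therefore a legitimate factor $S^{(i)}$.

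For a family of such graphs, say that a tuple $u$ has **profile** $\gamma$ if there is an exponent $o$ such that, for each fixed $t\ge0$,
$$\prod_i(V^{(i)}_\eta)^t(0,u_i)=\eta^{o}\big(\gamma(t)+O(\eta)\big).$$
In that case
$$\eta^{-o}A_{u,0}\longrightarrow\sum_t\alpha^t\gamma(t)\qquad(\eta\to0).\tag{4}$$
Indeed, after division by $\eta^o$ the product is a polynomial in $\eta$ with nonnegative coefficients. It is dominated by its value at a fixed small $\eta_0$, where its sum against $\alpha^t$ converges. So dominated convergence applies.

**Lemma 2.** *Suppose a family of at most $n/2$ graphs has tuples with profiles $\gamma_1,\dots,\gamma_N$. Suppose that for some $z_j>0$ the matrix*
$$G_{jl}=z_jz_l\sum_t\alpha^t\gamma_j(t)\gamma_l(t)$$
*satisfies $\lambda_{\min}(G)>\varepsilon\lambda_{\max}(G)$. Then $\mathrm{Rank}\ge N$.*

*Proof.* Take two copies of the family, pad with one-vertex graphs, and label the hyperlink $(0,\dots,0)$. Unfold the score tensor with one copy indexing rows and the other indexing columns. By (4), an $N\times N$ submatrix becomes, after positive row and column scalings, a nonnegative matrix $G_\eta$ with $G_\eta\to G$.

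For an $\varepsilon$-accurate tensor, the corresponding matrix $\hat G$ satisfies $|\hat G-G_\eta|\le\varepsilon G_\eta$. For small $\eta$ this gives
$$\|\hat G-G_\eta\|_2\le\varepsilon\|G_\eta\|_2<\sigma_{\min}(G_\eta).$$
So $\hat G$ is nonsingular. The CP rank is at least the rank of any unfolding. (End of Proof)

Because this argument bounds the rank of an unfolding, our lower bounds also hold for the bond dimension of a tensor train across the cut between the two copies.

**Lemma 3.** *Let $n',K\ge0$ and $\xi_1,\dots,\xi_K\in(0,1]$. There is a family of $n'+\lceil K/(d-1)\rceil+2$ graphs with tuples having*

- *the short profiles $\mathbf 1[t=j]$, for $1\le j\le2d-1$;*
- *if $n'\ge1$, the long profiles $\mathbf 1[t\equiv p\bmod 2]\,t^{n'd}\xi_a^t$, for $p\in\{0,1\}$ and $1\le a\le K$.*

*Proof.* We use four kinds of graphs. Except for the first, each has vertex set $\{0,\dots,d\}$.

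*One parity graph* is a single edge of weight 1. Its two vertices give the factors $\mathbf 1[t\equiv p\bmod2]$.

*One clock graph* consists of the path $0,\dots,d-1$ and a loop at $d-1$, all of weight $\eta$. It also has an edge $\{0,d\}$ of weight $\eta^d$ and a loop of weight 1 at $d$. Vertex $d$ gives the factor $\mathbf 1[t\ge1]$. For $b<d$, consider walks from 0 to $b$ that avoid $d$. The shortest one of each parity is unique, and their lengths are $b$ and $2d-1-b$. Walks to $b$ through $d$ have weight $O(\eta^{2d})$. Together with the parity graph, the clock thus gives every factor $\mathbf 1[t=j]$ with $j\le2d-1$.

*Each of $n'$ power graphs* has a loop of weight 1 at every vertex. Write $t^d=\sum_{j=1}^dc_j\binom tj$, where $c_j>0$ counts surjections from a $d$-set onto a $j$-set. Add edges $\{j-1,j\}$ of weight $\eta$ for $1\le j<d$, and edges $\{j-1,d\}$ of weight $c_j\eta^{d-j+1}$ for $1\le j\le d$. The walks from 0 to $d$ of lowest order in $\eta$ follow $0,1,\dots,j-1,d$ with loops inserted. So vertex $d$ gives the factor $t^d$, while vertex 0 gives the factor 1.

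*Each of $\lceil K/(d-1)\rceil$ decay graphs* is a star with center 0. A leaf with parameter $\xi$ has a loop of weight $\xi$ and an edge of weight $\eta\xi$ to the center. It gives the factor $\xi^t\mathbf 1[t\ge1]$. In every star, leaf $d$ has parameter 1. The values $\xi_a$ are distributed over the other leaves, and unused leaves get parameter 1.

For a short profile, take vertex 0 in all power graphs and leaf $d$ in all stars. For a long profile, take the leaf of $\xi_a$ in its star, and vertex $d$ in the other stars, the clock and all power graphs. (End of Proof)

The short profiles give $G=\mathrm{Id}$ with $z_j=\alpha^{-j/2}$. Taking $n'=K=0$, we obtain
$$\mathrm{Rank}\ge2d-1\qquad(n\ge4).\tag{5}$$

For the long profiles, fix $h>0$ and set
$$m=2n'd+1,\qquad\lambda_a=\tfrac12e^{ah}\log\tfrac1\alpha,\qquad\xi_a=\frac{e^{-\lambda_a}}{\sqrt\alpha},\qquad z_a^2=\frac{2(2\lambda_a)^m}{\Gamma(m)} .$$
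Their matrix $G$ has one diagonal block for each parity $p$, with entries
$$z_az_b\sum_{t\equiv p}t^{m-1}e^{-(\lambda_a+\lambda_b)t}.$$
Suppose that
$$4\le\beta\le m,\qquad e^{Kh}\log(1/\alpha)\le\sqrt{m/\beta}.\tag{6}$$
By Lemma 7, each block is entrywise within a factor $1\pm2e^{-\beta}$ of the Toeplitz matrix
$$\frac{(4\lambda_a\lambda_b)^{m/2}}{(\lambda_a+\lambda_b)^m}=\cosh^{-m}\frac{(a-b)h}2 .$$
Let $f(\theta)=\sum_{j\in\mathbb Z}\cosh^{-m}(jh/2)e^{ij\theta}$ be its symbol, and put $\kappa(m,h)=\min f/\max f$. The eigenvalues of the long blocks then lie in
$$\big[\min f-2e^{-\beta}\max f,\ (1+2e^{-\beta})\max f\big].\tag{7}$$
In particular, Lemma 2 applies to the $2K$ long profiles whenever $\kappa(m,h)>\varepsilon+4e^{-\beta}$.

### 4.5 Optimality

**Theorem 2.** *There is an absolute constant $c_0>0$ such that for $n\ge4$, $\alpha\ge1/2$ and $\varepsilon<1/100$,*
$$\mathrm{Rank}\ge c_0\min\{\Phi,D\}.$$
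*Hence $\mathrm{Rank}\asymp\mathrm{Len}\asymp\Phi$ in this range whenever $\Phi\le D$.*

*Proof.* For $n<20$ use (5). Otherwise take $n'=\lfloor n/4\rfloor$, so that $m\ge21$ and $D/4\le m\le D$.

First assume $L\le m/4$. Put
$$\beta=L,\qquad h=2\pi\sqrt{\frac2{mL}},\qquad u=\frac{\sqrt{m/L}}{2\delta}\ge2,$$
$$K=\min\big\{\lfloor n/8\rfloor(d-1),\ \lfloor h^{-1}\log u\rfloor\big\}.$$
The family of Lemma 3 has at most $n/2$ graphs. Condition (6) holds because $\log(1/\alpha)\le2\delta$. Since $L\ge\pi$, Lemma 6(a) gives $\kappa(m,h)\ge\sqrt\varepsilon/2>5\varepsilon$. Hence $\mathrm{Rank}\ge2K$. We have $2(D+L)/(L\delta)\le17u^2$, so this bound and (5) together prove the claim.

If $L>m/4$, increase $\varepsilon$ to $e^{-m/4}$, which cannot increase $\mathrm{Rank}$. The first case then gives $\mathrm{Rank}=\Omega(D)$. (End of Proof)

For fixed $\varepsilon$, the two tasks have the same leading term. Define
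$$\vartheta(\tau)=\prod_{j\ge1}\tanh^2\frac{(2j-1)\tau^2}{16},$$
which increases continuously from 0 to 1 on $(0,\infty)$. Let $c(\varepsilon)=1/\tau$, where $\vartheta(\tau)=\varepsilon$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Let $I\ge3$ vary arbitrarily with $n$. Let $\alpha$ stay bounded away from 0 and satisfy $\log(1/\delta)=o(\sqrt D)$. Then*
$$\mathrm{Rank}\sim\mathrm{Len}\sim2I+c(\varepsilon)\sqrt D\,\log\frac D{(1-\alpha)^2}.$$

*Proof.* By (1), it is enough to bound $\mathrm{Len}$ from above and $\mathrm{Rank}$ from below. The upper bound uses walk lengths in geometric progression and is proved in Appendix B.

For the lower bound, fix $\tau$ with $\vartheta(\tau)>\varepsilon$, and set
$$h=\frac\tau{\sqrt D},\qquad\beta=\log D,\qquad\Lambda=\min\Big\{\frac{\sqrt D}{\log D},\frac n8\Big\},\qquad K=\Big\lfloor\frac1h\log\frac\Lambda{\log(1/\alpha)}\Big\rfloor .$$
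For large $n$ we have $K>0$, and $K=o(D)$. Take $n'=\lfloor n/2\rfloor-\lceil K/(d-1)\rceil-2$. Then $m\sim D$, condition (6) holds, and $\kappa(m,h)\to\vartheta(\tau)$ by Lemma 6(b).

Now use the short and long profiles together. The short block is the identity. Its eigenvalue 1 lies in (7), because $f$ has mean 1.

Consider an entry of $G$ between the short profile $j$ and the long profile $(p,a)$. It vanishes unless $j\equiv p\bmod2$. In that case its square is $z_a^2g(j)$, where $g(t)=t^{m-1}e^{-2\lambda_at}$. The diagonal entries of $G$ are at most 2, and $3j\equiv p$, so $z_a^2g(3j)\le2$. Therefore
$$z_a^2g(j)\le\frac{2g(j)}{g(3j)}\le2\cdot3^{1-m}e^{4\Lambda d}\le2\cdot3^{1-m}e^{D/2}.$$
This is exponentially small in $D$, while $G$ has $O(D)$ rows. The cross terms thus have norm $o(1)$, and Lemma 2 gives
$$\mathrm{Rank}\ge2K+2d-1 .$$

It remains to estimate $K$. We have $\log(1/\alpha)\asymp\delta$ and
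$$\log\Lambda\ge\log\sqrt D-\log\log D-\log^+(8d/\sqrt D).$$
From $\log^+y\le\sqrt y$ and the AM–GM inequality, $\sqrt D\log^+(8d/\sqrt D)=o(d+\sqrt D\log D)$. Hence
$$\mathrm{Rank}\ge(1-o(1))\big(2I+\tau^{-1}\sqrt D\log(D/\delta^2)\big).$$
Let $\tau$ decrease to $1/c(\varepsilon)$. (End of Proof)

The function $\vartheta$ is Jacobi's ratio $\theta_4/\theta_3$ at nome $e^{-\tau^2/8}$. Writing $\mathbf K$ for the complete elliptic integral of the first kind as a function of the modulus, the classical inversion formula gives
$$c(\varepsilon)=\sqrt{\frac{\mathbf K(\sqrt{1-\varepsilon^4})}{8\pi\,\mathbf K(\varepsilon^2)}}\ \sim\ \frac1\pi\sqrt{\frac{\log(2/\varepsilon)}2}\qquad(\varepsilon\to0).$$
For example, $c(10^{-2})\approx0.52$ and $c(10^{-6})\approx0.86$.

## 5 Related work

Earlier work falls into two groups, according to how error is measured.

The first group uses norms. Besides the eigen-pair selection of [1], Nassar et al. [5] truncate the iteration on a TPG and keep one rank-one term per walk length. Algorithm 1 uses the same representation, with different lengths and weights. The closest work is by El Hachimi, Boubekraoui and Serra-Capizzano [6], on PageRank for product chains. They show that exact tensor-train ranks can be exponential in $n$, while $\lceil\log\varepsilon/\log\alpha\rceil$ terms give $\ell_1$ error $\varepsilon$. For identical two-state factors they obtain an exact positive CP-form of rank $\lfloor n/2\rfloor+1$ by Gauss quadrature. Our requirement lies between exactness and approximation in norm. It is invariant under positive diagonal scalings, so Theorems 1–3 also hold for PageRank on products of undirected graphs. For Kronecker sums, approximation of the inverse in norm by exponential sums is classical [7].

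The second group uses relative error. Beylkin and Monzón [8] approximate scalar inverse powers by the trapezoidal rule in a logarithmic variable, and Appendix B adapts this idea. Moussa [9] finds the best relative-error low-rank approximation of the Cauchy kernel in terms of Zolotarev numbers. The kernel behind our lower bounds is a high power of that kernel. Ghadiri, Nguyen and Yang [10] compute entrywise approximate inverses of explicitly given diagonally dominant matrices, whereas the TPG is too large to write down. We know of no earlier rank bounds for entrywise relative approximation on a TPG beyond those implied by exact representations.

The positivity behind Lemma 1 is due to Micchelli and Willoughby [3]. It has been applied to fractional matrix powers [4], absorption times [11] and mixing times [12]. Geometric schedules with ratio $1+\Theta(1/\sqrt n)$ are familiar from annealing in dimension $n$ [13].

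## 6 Comparison with baseline methods

We compare the methods by proofs rather than experiments.

### 6.1 Selection of eigen-pairs

LowrankTLP replaces $A$ by the identity plus a matrix of rank $k$. No choice of that matrix avoids exponential rank.

**Proposition 2.** *Let all $n$ graphs be unweighted triangles. If a diagonal matrix plus a matrix of rank $k$ is $\varepsilon$-accurate for $A$, then*
$$k\ge N:=\big\lfloor\tfrac12(1-\varepsilon)(1-\alpha)(4/3)^n\big\rfloor .$$

*Proof.* For one triangle, the diagonal and off-diagonal entries of the $t$-th power are $(0,\frac12)$ at $t=1$ and $(\frac12,\frac14)$ at $t=2$. For $t\ge3$ both are at most $3/8$.

Choose $N$ distinct tuples $x\in\{0,1\}^n$ supported on the first $\lfloor n/2\rfloor$ coordinates. Consider the submatrix of $A$ whose rows are these tuples and whose columns are their complements $\bar x$. It does not meet the diagonal of $A$.

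We have $A_{x\bar x}\ge\alpha2^{-n}$. For $x\ne y$, the tuples $x$ and $\bar y$ agree in at least one and at most $n/2$ coordinates. The terms $t=0,1$ then vanish, and $(S^2)_{x\bar y}\le8^{-n/2}\le(3/8)^n$. So $A_{x\bar y}\le\alpha^2(3/8)^n/\delta$.

By the choice of $N$, every $\varepsilon$-accurate version of this submatrix is strictly diagonally dominant. It therefore has rank $N$. (End of Proof)

For 100 triangles with $\alpha=0.1$ and $\varepsilon=1/2$, more than $7\times10^{11}$ eigen-pairs are needed.

### 6.2 Fixed-point iteration

Take $n$ power graphs from Lemma 3 and label $(0,\dots,0)$. By (4), the score of $(d,\dots,d)$ is asymptotically proportional to $\delta\sum_tg(t)$, where $g(t)=t^D\alpha^t$. On the same scale, $T$ iterations started from $\mathcal Y^0$ produce at most $\sum_{t\le T}g(t)$.

If $T\le D/(4\log(1/\alpha))$, then $g(2t)\ge(2e^{-1/4})^Dg(t)$ for all $t\le T$. For small $\eta$, the iterate therefore recovers at most a fraction $\delta^{-1}(2/3)^D$ of this score. For fixed $\alpha$ and $\varepsilon$, the iteration needs $\Omega(D)$ steps.

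### 6.3 Directed graphs

Theorem 1 fails for the transition matrices of directed graphs. Take two copies of the directed cycle of each prime length $p\le I$, and one label. By the Chinese remainder theorem, the unfolding of the score tensor between the two copies has exactly one positive entry in each row and column. Every $\varepsilon$-accurate tensor then has rank at least $\prod_{p\le I}p=e^{(1+o(1))I}$.

## 7 Conclusion

We determined the cost of preserving every label propagation score on a tensor product of undirected graphs. Beyond the first $2I$ walk lengths, the cost grows like the square root of the total number of vertices times a logarithm. A positive choice of weights made without seeing the graphs matches, in the worst case and including the leading constant, the best CP-form fitted to the instance. The upper bounds hold for all undirected graphs. The instances attaining them have loops and widely varying weights, and the optimal size for unweighted graphs remains open.

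## Appendix A: Additional lemmas

**Lemma 4** ([3]; see also [4, Eq. (2.2)]). *Let $B$ be symmetric, positive semidefinite and entrywise nonnegative, with eigenvalues $\mu_1\le\mu_2\le\cdots$ listed with multiplicity. Then every product $(B-\mu_1\mathrm{Id})\cdots(B-\mu_j\mathrm{Id})$ is entrywise nonnegative.*

**Lemma 5.** *Fix $\tau>0$. Let $\varphi$ be the standard normal density, and put $\Theta_\sigma(y)=\sigma\sum_{j\in\mathbb Z}\varphi(y+j\sigma)$.*

*(a) The ratio of the minimum to the maximum of $\sum_je^{-j^2\tau^2/8}e^{ij\theta}$ over real $\theta$ is $\vartheta(\tau)$.*

*(b) There is $Z>0$ such that $|1/Z-1|\le\vartheta(\tau)$, and $|\Theta_\sigma(y)/Z-1|\le\vartheta(\tau)$ for all $0<\sigma\le\tau$ and all $y$.*

*Proof.* For $0<q<1$, Jacobi's triple product reads
$$\sum_jq^{j^2}e^{ij\theta}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\theta+q^{4j-2}).$$
The maximum is at $\theta=0$ and the minimum at $\theta=\pi$. Taking $q=e^{-\tau^2/8}$ gives (a).

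Poisson summation gives $\Theta_\sigma(\sigma v)=\sum_le^{-2\pi^2l^2/\sigma^2}e^{2\pi ilv}$. This is the heat kernel on the circle, and it has mean 1. Decreasing $\sigma$ convolves it with a probability density. So for $\sigma\le\tau$ all its values, and the number 1, lie in $[\Theta_\tau(\tau/2),\Theta_\tau(0)]$.

The two endpoints are $\tau/\sqrt{2\pi}$ times the sums of $e^{-j^2\tau^2/8}$ over odd and over even $j$. By (a), their difference divided by their sum is $\vartheta(\tau)$. Take $Z$ to be their midpoint. (End of Proof)

Part (a) governs the lower bound in Theorem 3 and part (b) governs the upper bound. This is why the two constants agree.

**Lemma 6.** *(a) If $m\ge2$ and $h\le\sqrt{8\pi/m}$, then $\kappa(m,h)\ge\frac12e^{-4\pi^2/(mh^2)}$.*

*(b) If $m\to\infty$ and $mh^2\to\tau^2>0$, then $\kappa(m,h)\to\vartheta(\tau)$.*

*Proof.* By the beta integral, the Fourier transform of $\cosh^{-m}(s/2)$ is
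$$Q(v)=2^m|\Gamma(m/2+iv)|^2/\Gamma(m)>0 .$$
The product formula for $\Gamma$ gives
$$\frac{Q(v)}{Q(0)}=\prod_{j\ge0}\Big(1+\frac{v^2}{(m/2+j)^2}\Big)^{-1}\ge e^{-4v^2/m}.$$
By Poisson summation, $f(\theta)\ge Q(\theta/h)/h$ for $|\theta|\le\pi$. Also, $\cosh x\le e^{x^2/2}$ gives $Q(0)\ge\sqrt{8\pi/m}\ge h$. Comparing a sum with an integral, we get $\max f=f(0)\le1+Q(0)/h\le2Q(0)/h$. This proves (a).

For (b), each coefficient $\cosh^{-m}(jh/2)$ tends to $e^{-j^2\tau^2/8}$. By convexity of $\log\cosh$, it is at most $\cosh^{-m|j|}(h/2)$, which gives a uniform geometric bound. So $f$ converges uniformly, and Lemma 5(a) applies. (End of Proof)

**Lemma 7.** *If $4\le\beta\le m$, $0<\lambda\le\sqrt{m/\beta}$ and $p\in\{0,1\}$, then*
$$\Big|\frac{2\lambda^m}{\Gamma(m)}\sum_{t\ge0,\ t\equiv p\bmod2}t^{m-1}e^{-\lambda t}-1\Big|\le2e^{-\beta}.$$

*Proof.* By Poisson summation, the expression inside the absolute value equals $\sum_{l\ne0}(-1)^{lp}(1+\pi il/\lambda)^{-m}$. By Bernoulli's inequality, the $l$-th term has modulus at most
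$$(1+\pi^2l^2\beta/m)^{-m/2}\le(1+\pi^2l^2)^{-\beta/2}\le(\pi|l|)^{-\beta}.$$
Finally, $\sum_{l\ge1}l^{-\beta}<1.1<(\pi/e)^\beta$ for $\beta\ge4$. (End of Proof)

## Appendix B: Proof of the upper bound in Theorem 3

Fix $\tau$ with $\vartheta(\tau)<\varepsilon$, and take $Z$ from Lemma 5(b). Set
$$h=\tau/\sqrt D,\qquad a=\sqrt{D\log D},\qquad X=4(D+1)/\delta,\qquad x_k=\lceil e^{kh}\rceil\quad(k\in\mathbb Z).$$
Let $\psi$ equal 0 on $[0,a]$, equal 1 on $[2a,\infty)$, and be linear in between. Give each integer $x\ge0$ the weight $1-\psi(x)$. For each $k$ with $x_k\le X$, add the weight $hx_k\psi(x_k)/Z$ at $x_k$.

For large $D$ there are at most $h^{-1}\log(\sqrt D/\delta)+2a+2$ nodes. We show below that these weights form a rule for all large $D$, uniformly in $\delta$. Proposition 1 then gives
$$\mathrm{Len}\le2I+\tau^{-1}\sqrt D\log(D/\delta^2)+O(\sqrt{D\log D}).$$
Letting $\tau$ increase to $1/c(\varepsilon)$ gives the required bound.

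**Setup.** Consider any sequence of parameters $(D,\delta,J,\lambda)$ with $D\to\infty$, $J\le D$ and $\lambda\ge2\delta$. Put $m=J+1$ and $\mu=m/\lambda$. Normalize $g$ to the gamma density $p(x)=\lambda^mx^{m-1}e^{-\lambda x}/\Gamma(m)$, and define
$$P(s)=e^sp(e^s),\qquad F(s)=\psi(e^s)P(s).$$
Let $s_k=\log x_k$ if $x_k>a$, and $s_k=kh$ otherwise. Then $0\le s_k-kh\le1/(a-1)=o(h)$. The error in (2) is
$$E=\frac hZ\sum_{x_k\le X}F(s_k)-\sum_x\psi(x)p(x).$$
It suffices to show that every such sequence has a subsequence along which
$$|E|\le(\vartheta(\tau)+o(1))\sum_xp(x).\tag{8}$$

We use two properties of $P$. First, it decreases on $[\log\mu,\infty)$. Comparing $hP(s_k)$ with the integral of $P$ over $[(k-1)h,kh]$ gives, for large $D$,
$$h\sum_{x_k>y}P(s_k)\le\int_{y/2}^\infty p\qquad\text{whenever }y\ge\max\{a,2\mu\}.\tag{9}$$
Second, with $z=u/\sqrt m$,
$$\frac{P(\log\mu+z)}{\sqrt m}=\frac{m^{m-1/2}e^{-m}}{\Gamma(m)}\,e^{-m(e^z-1-z)}.\tag{10}$$
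By Stirling's bounds and the inequality $e^z-1-z\ge\min\{z^2,|z|\}/3$, the right side is at most $e^{-\min\{u^2,|u|\}/3}$. It tends to $\varphi(u)$ locally uniformly as $m\to\infty$.

Put $b=\sqrt D(\log D)^{1/4}$. After passing to a subsequence, one of two cases holds throughout.

**Case 1: $\mu\le b$.** On $[2b,\infty)$ we have $-p'/p\ge\lambda/2\ge1/(2b)$. Since $a/b\to\infty$,
$$\int_{a/2}^\infty p\le e^{-(a/2-3b)/(2b)}\int_{3b}^\infty p=o(1)\sum_xp(x).$$
Both terms of $E$ are $O(\int_{a/2}^\infty p)$, by (9) and the monotonicity of $p$ on this range. This proves (8).

**Case 2: $\mu>b$.** Stirling's bound gives $\max p\le\lambda/\sqrt m=\sqrt m/\mu=o(1)$. Since $p$ is unimodal and $\psi$ is monotone, both $p$ and $\psi p$ have total variation $o(1)$. Hence
$$\sum_xp(x)=1+o(1),\qquad\sum_x\psi(x)p(x)=\int\psi p+o(1).$$
We have $\mu\le X/8$. By (9) and Markov's inequality applied to $e^{\lambda x/2}$,
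$$h\sum_{x_k>X}P(s_k)\le2^me^{-\lambda X/4}\le(2e^{-2})^{D+1}=o(1).$$
Therefore
$$E=\frac hZ\sum_{k\in\mathbb Z}F(s_k)-\int F+o(1),\qquad0\le\int F=\int\psi p\le1.$$
Pass to a subsequence on which $h\sqrt m\to\sigma\in[0,\tau]$.

Suppose $\sigma=0$. By (10), $F$ has total variation at most $3\sqrt m$. The Riemann sum $h\sum_kF(s_k)$ thus differs from $\int F$ by at most $3h\sqrt m=o(1)$. So $|E|\le|1/Z-1|+o(1)$, and Lemma 5(b) gives (8).

Suppose $\sigma>0$, so that $m\to\infty$. Let $k_0=\lceil h^{-1}\log\mu\rceil$. Pass to a subsequence on which $\psi(\mu)\to\psi_*\in[0,1]$ and $\sqrt m(k_0h-\log\mu)\to y$. For each fixed $j$,
$$\sqrt m\,(s_{k_0+j}-\log\mu)\to y+j\sigma .$$
The function $\psi(e^s)$ is 2-Lipschitz in $s$. So (10) and dominated convergence give
$$h\sum_kF(s_k)\to\psi_*\Theta_\sigma(y),\qquad\int F\to\psi_* .$$
Thus $E\to\psi_*(\Theta_\sigma(y)/Z-1)$, and Lemma 5(b) again gives (8). (End of Proof)
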